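# Vector variational inequalities with at least as many criteria as variables are Hölder stable at almost every tilt

Claude

*Autonomous unpublished manuscript*

**Abstract** We study vector variational inequalities with $m$ continuous operators on a closed convex subset of $R^n$, ordered by the nonnegative orthant. A tilt subtracts a constant vector from each operator. We prove that if $m\ge n$, then at almost every tilt the solution map is lower semicontinuous under continuous perturbations of the operators and of the constraint set. On bounded sets it also obeys a Hölder estimate whose exponent depends only on $n$. No monotonicity, degree condition, differentiability or modulus of continuity is assumed. For every $m<n$ there is a problem for which lower semicontinuity fails at almost every tilt. For $m\ge 5n+2$ every exponent below $1/n$ is admissible, and in general no exponent above $1/n$ is.

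**Keywords** Parametric vector variational inequality · Lower semicontinuity · Hölder stability · Tilt · Porosity

## 1 Introduction

Vector variational inequalities go back to Giannessi [6]. They include the first-order conditions of multiobjective optimization. Since their data are rarely known exactly, one wants to know whether each solution survives a small change of the data, and how far it moves.

We write $\bar B$ for the closed Euclidean unit ball, $|E|$ for Lebesgue measure and $\Pi_K$ for the metric projection onto $K$. A *problem* is a pair $(f,K)$, where $K\subseteq R^n$ is nonempty, closed and convex, and $f=(f_1,\dots,f_m)$ consists of continuous maps $f_i:K\to R^n$. Its solution set $\mathrm{Sol}(f,K)$ consists of the points $x\in K$ with

$$(\langle f_1(x),y-x\rangle,\dots,\langle f_m(x),y-x\rangle)\notin-\mathrm{Int}\,R^m_+\quad\text{for all } y\in K. \tag{1}$$

Let $M,\Lambda$ be metric spaces, let $F_i:M\times R^n\to R^n$ be continuous, and let $K(\lambda)$, $\lambda\in\Lambda$, be nonempty closed convex sets. These data define a parametric problem with solution map

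$$S(\mu,\lambda)=\mathrm{Sol}(F(\mu,\cdot),K(\lambda)). \tag{2}$$

Lee, Kim, Lee and Yen [8] obtained Hölder estimates for $S$ when the operators are strongly monotone. Wong [14] asked what remains without this assumption. He proved lower semicontinuity, without a rate, for strictly monotone operators and near isolated solutions of nonzero index. Other sufficient conditions use scalarization [2] or a hypothesis on a gap function [4].

One may ask whether a typical problem needs any such condition. For a *tilt* $p=(p_1,\dots,p_m)\in(R^n)^m$, put $f-p=(f_1-p_1,\dots,f_m-p_m)$. Three general tools bear on this question.

- A category argument [11, Theorem 5.55] gives continuity of $p\mapsto\mathrm{Sol}(f-p,K)$ off a meagre set. That set may have full measure.
- For semialgebraic data, continuity holds almost everywhere by Daniilidis and Pang [3]. See [9] for related Hölder properties.
- For $K=R^n$, Sard's theorem applies to the scalarized equation when the operators are of class $C^{m-1,1}$ [1].

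None of these gives an almost-everywhere statement, or a rate, for data that are only continuous.

Our aim is to show that for such data the answer is decided by the number of criteria. *Lower semicontinuity at almost every tilt holds for all problems if and only if $m\ge n$, and in that case it holds with a Hölder rate.* The exceptional null set does not depend on the parametrization (2). The underlying measure estimate uses no information about $f$ except a bound on its size. In particular, the result covers the Pareto critical sets of $m\ge n$ objectives of class $C^1$ under almost all linear perturbations. Unlike the theorems of [8, 14], it does not certify a prescribed tilt.

Section 2 proves this result by studying the region swept out by a moving simplex. Section 3 determines the critical Hölder exponent when $m\ge5n+2$.

## 2 A sweeping approach

We first remove the constraint. Following Robinson [10], define the *normal maps* of $(f,K)$ by

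$$g_i(z)=f_i(\Pi_Kz)+z-\Pi_Kz,\qquad z\in R^n.$$

They are continuous, and the normal maps of $(f-p,K)$ are $g_i-p_i$.

**Lemma 2.1** *A point $x$ belongs to $\mathrm{Sol}(f,K)$ if and only if $x=\Pi_Kz$ for some $z$ with $0\in\mathrm{conv}\{g_1(z),\dots,g_m(z)\}$. In that case $x-z\in\mathrm{conv}\{f_1(x),\dots,f_m(x)\}$.*

*Proof* By scalarization [14, Lemma 2.1], $x$ is a solution if and only if $-\sum\xi_if_i(x)$ is normal to $K$ at $x$ for some $\xi_i\ge0$ with $\sum\xi_i=1$. This means that $z=x-\sum\xi_if_i(x)$ projects to $x$. Equivalently, $x=\Pi_Kz$ and $\sum\xi_ig_i(z)=0$. □

We measure the size of a perturbation by

$$d_r\big((f,K),(f',K')\big)=\max_{\|z\|\le r}\Big(\max_i\|f_i(\Pi_Kz)-f'_i(\Pi_{K'}z)\|+\|\Pi_Kz-\Pi_{K'}z\|\Big).$$

For $K'=K$ this is the uniform distance between the operators on a bounded part of $K$. We call $(f,K)$ *Hölder stable of order* $\gamma>0$ if for each bounded set $X$ there are $r,c,\varepsilon_0>0$ such that

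$$\mathrm{Sol}(f,K)\cap X\subseteq\mathrm{Sol}(f',K')+c\,\varepsilon^\gamma\bar B \tag{3}$$

whenever $0<\varepsilon\le\varepsilon_0$ and $d_r((f,K),(f',K'))\le\varepsilon$.

Throughout, $C$ denotes constants depending only on $m$ and $n$. Our main result is the following.

**Theorem 2.2** *For each $n$ there is $\kappa\in(0,1]$ such that the following assertions hold for every problem $(f,K)$ with $m\ge n$.*

(a) *Let $X\subseteq K$ and $R\ge1$ be such that $\|x\|\le R$ and $\|f_i(x)\|\le R$ for all $i$ and all $x\in K\cap(X+\bar B)$. Let $\varepsilon,\delta\in(0,1]$. Outside a set of measure at most*

$$C\,R^{mn}(R/\delta)^n(\varepsilon/R)^\kappa,$$

*every $p\in(R\bar B)^m$ satisfies*

$$\mathrm{Sol}(f-p,K)\cap X\subseteq\mathrm{Sol}(f',K')+(\delta+\varepsilon)\bar B$$

*for all problems $(f',K')$ with $d_{4R}((f-p,K),(f',K'))\le\varepsilon$.*

(b) *For almost every $p$, the problem $(f-p,K)$ is Hölder stable of every order $\gamma<\kappa/n$.*

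(c) *Let $p$ be as in* (b). *Suppose that $K(\lambda_0)=K$, that $F(\mu_0,\cdot)=f-p$ on $K$, and that $\Pi_{K(\lambda)}z\to\Pi_Kz$ for each $z$ as $\lambda\to\lambda_0$. Then the solution map* (2) *is lower semicontinuous at $(\mu_0,\lambda_0)$.*

The proof uses two lemmas. The first is a known kind of estimate: a set with gaps at many scales is small (compare [7]). We include a proof by the duality argument of Fefferman and Stein [5].

**Lemma 2.3** *There are absolute constants $C_0,c_0>0$ with the following property. Let $A\subseteq R$, and let $E\subseteq A\cap[0,1]$ be measurable. Suppose that for each $x\in E$ there are $t_1,\dots,t_N\in(0,1]$ with $t_{j+1}\le t_j/2$ such that each $[x+t_j,x+2t_j]$ contains an interval of length $t_j/4$ disjoint from $A$. Then $|E|\le C_0e^{-c_0N}$.*

*Proof* We may assume $A\ne\emptyset$. The maximal half-open dyadic intervals $W$ with $\mathrm{dist}(W,A)\ge|W|$ are disjoint. A point at distance $d>0$ from $A$ lies in one of them, and that one satisfies $d/4\le|W|\le d$. Keep those contained in $[-2,5]$, and let $\Phi$ be the sum of the indicators of their concentric dilates $130W$.

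Let $x\in E$. The midpoint of its $j$th gap has distance between $t_j/8$ and $2t_j$ from $A$. It therefore lies in a retained $W$ with $t_j/32\le|W|\le2t_j$, and $x\in130W$. A given $W$ serves at most seven indices $j$. Hence $\Phi\ge N/7$ on $E$.

Let $q\ge2$ have conjugate exponent $q'$. The uncentered Hardy–Littlewood maximal operator $\mathcal M$ has norm $O(q)$ on $L^{q'}(R)$. So for $u\ge0$,

$$\int\Phi u\le130\sum_W\int_W\mathcal Mu\le130\cdot7^{1/q}\|\mathcal Mu\|_{q'}\le C_1q\|u\|_{q'},$$

with $C_1$ absolute. Thus $\|\Phi\|_q\le C_1q$ and $|E|\le(7C_1q/N)^q$. Take $q=N/(7eC_1)$ if this is at least $2$. Smaller values of $N$ are covered by enlarging $C_0$. □

For the second lemma, fix a nonempty compact convex set $Q$ and continuous maps $g_1,\dots,g_m:Q\to\frac14\bar B$. Put $P_m=(\frac14\bar B)^m$. For a nonempty index set $I$, let

$$\rho_I(p,z)=\mathrm{dist}\big(0,\mathrm{conv}\{g_i(z)-p_i:i\in I\}\big),\qquad\rho_I(p)=\min_{z\in Q}\rho_I(p,z).$$

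These numbers depend on $p$ only through $p_I=(p_i)_{i\in I}$. For $v\in R^n$ we write $p+v=(p_1+v,\dots,p_m+v)$.

Given $\varepsilon\in(0,1]$, call a tilt $p$ *robust* if, for all continuous $h_i:Q\to R^n$ with $\|h_i-(g_i-p_i)\|\le\varepsilon$ on $Q$, there is $z\in Q$ with $0\in\mathrm{conv}\{h_1(z),\dots,h_m(z)\}$. Since $Q$ is compact, the robust tilts form a closed set. We use two simple facts.

- (R1) If $p_I$ is robust for the subfamily $(g_i)_{i\in I}$, then $p$ is robust.
- (R2) If $\varepsilon\bar B\subseteq\mathrm{conv}\{g_i(z)-p_i\}_{i}$ for some $z$, then $p$ is robust. Indeed, the support function of $\mathrm{conv}\{h_i(z)\}_i$ is then nonnegative.

**Lemma 2.4** *Let $m\ge n$, and let $E_\varepsilon$ be the set of nonrobust $p\in P_m$ with $\rho_{\{1,\dots,m\}}(p)=0$. Then $|E_\varepsilon|\le C\varepsilon^\kappa$, where $\kappa\in(0,1]$ depends only on $n$.*

The idea is as follows. For $m=n$ the vectors $g_i(z)-p_i$ span a moving simplex, typically of codimension one. A point through which the interior of this simplex passes is still hit after a small perturbation. The difficulty is that the origin may be touched only by a face of low dimension. We vary the tilts of the vertices outside that face and obtain several simplices that share it. The face cannot leave the origin unless one of them sweeps out a region nearby. This produces gaps in the nonrobust set at many scales.

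*Proof* **Step 1. Reduction to one face.** Let $p\in E_\varepsilon$. For some $z$ the polytope $\mathrm{conv}\{g_i(z)-p_i\}_i$ contains $0$. By (R2) it has a boundary point in $\varepsilon\bar B$. Carathéodory's theorem, applied in a supporting hyperplane, shows that

$$\rho_I(p)\le\varepsilon\quad\text{for some } I \text{ with } n \text{ elements.} \tag{4}$$

By (R1) and Fubini's theorem, it suffices to take $m=n$ and to estimate the measure of the nonrobust $p\in P_n$ satisfying (4).

Let $D=D(n)$ be a large integer, fixed in Step 2, and put

$$\theta_k=\varepsilon^{D^{k-n}}\quad(0\le k\le n),\qquad\kappa=D^{-n}.$$

We may assume that $\theta_0=\varepsilon^\kappa$ is below any prescribed positive constant depending on $n$, since otherwise the estimate is trivial. We use this smallness without further comment.

For $p$ as above, choose a nonempty $I$ of least cardinality $k$ with $\rho_I(p)\le2\theta_k$. Put $\theta=\theta_{k-1}$ and $\tau=2\theta_k=2\theta^D$, so that $\varepsilon\le\tau\le\theta$. Then

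$$\rho_I(p)\le\tau,\qquad\rho_{I'}(p)>2\theta\quad\text{for }\emptyset\ne I'\subsetneq I. \tag{5}$$

Fix $z_*\in Q$. The tilts in $P_n$ with $\rho_I(p,z_*)\le2\theta$ have measure at most $C\theta$. To see this, integrate over the common shifts $p+v$: the condition confines $v$ to the $2\theta$-neighborhood of a polytope of dimension at most $n-1$ and diameter at most $1$.

Now fix $I$. Let $Z$ be the set of nonrobust $p\in P_n$ that satisfy (5) and $\rho_I(p,z_*)>2\theta$. Since $\theta\le\varepsilon^\kappa$, it remains to prove that $|Z|\le C\theta$.

**Step 2. Tilts with many gaps.** Put

$$\eta=\theta^{4n^2},\qquad\beta=\eta^5.$$

Let $\mathcal T$ be the set of integer powers of $2$ in $[\tau\eta^{-6},\eta^3]$. Let $V$ be a set of at most $C\beta^{-n}$ nonzero vectors forming a $\beta/100$-net of $(n+2)\bar B$.

Say that $p$ has a *gap at $(t,v)$* if $p+\sigma v$ is robust for all $\sigma$ in some subinterval of $[t,2t]$ of length $t/4$. Let $Y$ be the Borel set of nonrobust $p\in P_n$ for which there is $v\in V$ such that $p$ has a gap at $(t,v)$ for at least $\#\mathcal T/(2n^2)$ values $t\in\mathcal T$.

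Apply Lemma 2.3 on each line $x\mapsto p+xv/\|v\|$, with $A$ the set of nonrobust parameters and with scales $t\|v\|$. Summing over $v$ gives

$$|Y|\le C\beta^{-n}\exp\big(-c_0\#\mathcal T/(2n^2)\big).$$

We have $\beta^{-n}=\theta^{-20n^3}$ and $\#\mathcal T\ge(D-36n^2)\log_2(1/\theta)-2$. So we can fix $D$, depending only on $n$, such that $\mathcal T\ne\emptyset$ and $|Y|\le C\theta$.

Let $J$ be the complement of $I$. We shall show that every slice

$$T=\{p_J:(p_I,p_J)\in Z\setminus Y\}$$

has measure at most $\theta$. For $J=\emptyset$ this means that the slice is empty. Fubini's theorem then finishes the proof. Suppose, to the contrary, that $|T|>\theta$ for some $p_I$, which we now fix.

**Step 3. The moving face.** Choose $z_0\in Q$ and $r_0\in\mathrm{conv}\{g_i(z_0)-p_i:i\in I\}$ with $\|r_0\|\le\tau$. For $s\in[0,1]$ and $i\in I$, put

$$z_s=(1-s)z_0+sz_*,\qquad a_i(s)=g_i(z_s)-p_i-r_0,\qquad\Sigma(s)=\mathrm{conv}\{a_i(s):i\in I\}.$$

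Once $p_J$ is chosen, the same formula defines $a_j(s)$ for $j\in J$. All these vectors have norm at most $1$.

We have $0\in\Sigma(0)$ and $\mathrm{dist}(0,\Sigma(1))>\theta$. By (5), every convex combination of fewer than $k$ of the $a_i(s)$, $i\in I$, has norm greater than $\theta$. By Carathéodory's theorem, the $a_i(0)$, $i\in I$, are therefore affinely independent, and their linear span $L$ has dimension $k-1$. Write $\pi$ for the orthogonal projection onto $L^\perp$, and put $u_L=u-\pi u$.

For $t\in\mathcal T$ consider the conditions

$$\max_{1\le i\le n}\|\pi(g_i(z_s)-g_i(z_0))\|\le\eta^2,\qquad\mathrm{dist}(0,\Sigma(s))\le\eta^2t. \tag{6}$$

They hold at $s=0$ and fail at $s=1$. Whenever they hold,

$$\text{the projection of }\Sigma(s)\text{ onto }L\text{ contains }L\cap\tfrac\theta2\bar B. \tag{7}$$

For $k=1$ this is trivial. For $k\ge2$ the projection meets this ball by (6). Each of its boundary points in $L$ is a convex combination of at most $k-1$ projected vertices. Since $\|\pi a_i(s)\|\le\eta^2$ for $i\in I$, such a point has norm greater than $\theta-\eta^2>\theta/2$. The ball is connected, so (7) follows.

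**Step 4. Simplices sharing the face.** We use an elementary fact. If $w_1,\dots,w_d\in\bar B$ span a parallelepiped of $d$-dimensional volume at least $b>0$, then

$$\|u\|\le db^{-1}\max_i|\langle w_i,u\rangle|\quad\text{for } u\in\mathrm{span}\{w_i\}_i. \tag{8}$$

This holds because the dual basis vectors have norm at most $1/b$.

Let $e\in L^\perp$ be a unit vector. For $j\in J$, the span of $L$, $e$ and the $a_{j'}(0)$ with $j'\in J$, $j'<j$, is a proper subspace of $R^n$. The $p_J$ for which some $a_j(0)$ lies within $\theta^2$ of the corresponding subspace have measure at most $C\theta^2<\theta$. Hence there is $p_J\in T$ for which $e$ and the $\pi a_j(0)$, $j\in J$, span a volume of at least $\theta^{2n}$.

For this $p_J$, the space $H=\mathrm{span}\{a_1(0),\dots,a_n(0)\}$ is a hyperplane. Its unit normal $\nu\in L^\perp$ satisfies $|\langle\nu,e\rangle|\ge\theta^{2n}$. The $\pi a_j(0)$, $j\in J$, also span a volume of at least $\theta^{2n}$.

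Carry out this construction $n-k+1$ times, each time with $e$ orthogonal to the normals already found. We obtain tilts $p^l=(p_I,p^l_J)\in Z\setminus Y$, vectors $a^l_i(s)$, hyperplanes $H_l$ and normals $\nu_l$. The normals span a volume of at least $\theta^{2n^2}$ in $L^\perp$. By (8),

$$\eta\|u\|\le\max_l|\langle\nu_l,u\rangle|\quad\text{for }u\in L^\perp. \tag{9}$$

We also have

$$\eta\|u\|\le\max_i|\langle a^l_i(0),u\rangle|\quad\text{for }u\in H_l. \tag{10}$$

Indeed, let $b$ denote the right side of (10). By (7) at $s=0$, $\|u_L\|\le2b/\theta$. Hence $|\langle\pi a^l_j(0),\pi u\rangle|\le3b/\theta$ for $j\in J$, and (8) gives $\|\pi u\|\le3nb\,\theta^{-2n-1}$. Since $4n^2\ge2n+2$, (10) follows.

Finally, put

$$\Sigma^l(s)=\mathrm{conv}\{a^l_1(s),\dots,a^l_n(s)\}\supseteq\Sigma(s),\qquad y^l_i=a^l_i(0)+\sum_{j=1}^na^l_j(0)\quad(1\le i\le n).$$

None of these objects depends on $t$.

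**Step 5. The simplices remain graphs.** Fix $t\in\mathcal T$. Let $s_1<1$ be the largest number such that (6) holds on $[0,s_1]$. At $s_1$, one of the two inequalities in (6) is an equality. We claim that for $s\le s_1$, all $l,i$ and all $\sigma\in[t,2t]$,

$$\text{the projection of }\Sigma^l(s)\text{ onto }H_l\text{ contains }H_l\cap\big(\sigma y^l_i+\tfrac{\eta t}2\bar B\big). \tag{11}$$

Given a unit vector $u\in H_l$, we must find $x\in\Sigma^l(s)$ with $\langle u,x\rangle\ge\sigma\langle u,y^l_i\rangle+\eta t/2$.

Suppose first that $\|u_L\|\ge4\eta^2/\theta$. By (6) and (7), some $x\in\Sigma(s)$ satisfies

$$\langle u,x\rangle\ge\tfrac\theta2\|u_L\|-\eta^2\ge\eta^2\ge(2n+3)t.$$

This suffices, because $\|y^l_i\|\le n+1$.

Suppose now that $\|u_L\|<4\eta^2/\theta$. By (6), $|\langle u,a^l_j(s)-a^l_j(0)\rangle|\le3\eta^2/\theta$ for all $j$. By (10) there are an index $j_0$ and a sign with $\pm\langle u,a^l_{j_0}(0)\rangle\ge\eta$. Write

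$$y^l_i\pm a^l_{j_0}(0)=\sum_jw_ja^l_j(0),\qquad w_j\ge0,\quad\sum_jw_j\le n+2.$$

Take $r\in\Sigma(s)$ with $\|r\|\le\eta^2t$. The point $x=\sigma\sum w_ja^l_j(s)+(1-\sigma\sum w_j)r$ belongs to $\Sigma^l(s)$, and

$$\langle u,x\rangle\ge\sigma\langle u,y^l_i\rangle+\sigma\eta-3\sigma(n+2)\eta^2/\theta-\eta^2t\ge\sigma\langle u,y^l_i\rangle+\eta t/2.$$

This proves (11).

By (11), the $n$ projected vertices are affinely independent in $H_l$. So there is a unique affine function $\varphi^l_s:H_l\to R$ whose graph $\{y+\varphi^l_s(y)\nu_l:y\in H_l\}$ contains $\Sigma^l(s)$. It depends continuously on $s\in[0,s_1]$, and $\varphi^l_0=0$.

**Step 6. One of the graphs moves.** Put

$$\psi(s)=\max\{|\varphi^l_s(\sigma y^l_i)|:\text{ all } l,i,\ \sigma\in\{t,2t\}\}.$$

Suppose that $s\le s_1$ and $\psi(s)\le\beta t$. Then $|\varphi^l_s(0)|\le3\beta t$ and $|\langle\nabla\varphi^l_s,y^l_i\rangle|\le2\beta$. Since $a^l_i(0)=y^l_i-\frac1{n+1}\sum_jy^l_j$, inequality (10) gives

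$$\|\nabla\varphi^l_s\|\le4\beta/\eta=4\eta^4. \tag{12}$$

It follows that

$$|\langle\nu_l,g_i(z_s)-g_i(z_0)\rangle|=|\langle\nu_l,a^l_i(s)\rangle|\le3\beta t+4\eta^4\le5\eta^4.$$

By (9), the first inequality in (6) is strict.

By (7) there is a point $r\in\Sigma(s)\cap L^\perp$. It lies on all the graphs, so (9) and (12) give $\eta\|r\|\le3\beta t+4\eta^4\|r\|$. Hence $\|r\|\le6\eta^4t$, and the second inequality in (6) is strict too.

We conclude that $\psi(s_1)>\beta t$. Since $\psi(0)=0$, there is $s_2\in(0,s_1)$ with $\psi(s_2)=\beta t$. Choose $l,i$ attaining this maximum, and orient $\nu_l$ so that the extreme value is $+\beta t$. Put $y=y^l_i$. The affine function $\sigma\mapsto\varphi^l_{s_2}(\sigma y)$ equals $\beta t$ at one end of $[t,2t]$ and is at least $-\beta t$ at the other. Therefore

$$\varphi^l_{s_2}(\sigma y)\ge\beta t/2 \tag{13}$$

for all $\sigma$ in a subinterval of $[t,2t]$ of length $t/4$.

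**Step 7. The motion creates a gap.** Put $v^*=y+\beta\nu_l/8$. Choose $v\in V$, depending only on $v^*$, with $\|v-v^*\|\le\beta/100$. We show that $p^l+\sigma v$ is robust for every $\sigma$ as in (13).

Let $h_j$ be continuous and within $\varepsilon$ of $g_j-p^l_j-\sigma v$. Put $\tilde a_j(s)=h_j(z_s)+\sigma v^*$. Since $\varepsilon\le\tau\le\eta\beta t$, we have

$$\|\tilde a_j(s)-a^l_j(s)\|\le\varepsilon+\tau+\beta t/50\le\beta t/25.$$

By (11) and a comparison of support functions, for $s\le s_2$ the projection of $\mathrm{conv}\{\tilde a_j(s)\}_j$ onto $H_l$ contains a ball of $H_l$ around $\sigma y$. This simplex therefore has exactly one point of the form $\sigma y+\zeta(s)\nu_l$, and $\zeta$ is continuous.

That point is within $\beta t/25$ of $\Sigma^l(s)$. At $s=0$ and $s=s_2$ the bound (12) applies, so $|\zeta(s)-\varphi^l_s(\sigma y)|\le2\beta t/25$. Together with (13), this gives

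$$\zeta(0)<\beta t/8\le\sigma\beta/8\le\beta t/4<\zeta(s_2).$$

Hence $\zeta(s)=\sigma\beta/8$ for some $s$. For this $s$ we have $\sigma v^*\in\mathrm{conv}\{\tilde a_j(s)\}_j$, that is, $0\in\mathrm{conv}\{h_j(z_s)\}_j$. So $p^l$ has a gap at $(t,v)$.

As $t$ runs through $\mathcal T$, there are at most $2n^2$ choices of $l$, $i$ and the orientation of $\nu_l$. One of them occurs for at least $\#\mathcal T/(2n^2)$ values of $t$. The corresponding $p^l$ belongs to $Y$, which contradicts $p^l\in Z\setminus Y$. □

*Proof of Theorem 2.2* (a) Cover $3R\bar B$ by at most $C(R/\delta)^n$ closed cubes $Q\subseteq4R\bar B$ of diameter $\delta$. Keep only those for which $\Pi_K(Q)$ meets $X$. For these, $\Pi_K(Q)\subseteq K\cap(X+\bar B)$, so the normal maps satisfy $\|g_i\|\le6R$ on $Q$. Divide the $g_i$, the tilts and $\varepsilon$ by $24R$, and apply Lemma 2.4 to each retained cube. After scaling back, the union of the exceptional sets has the stated measure.

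Let $p\in(R\bar B)^m$ lie outside this union, and let $x\in\mathrm{Sol}(f-p,K)\cap X$. Lemma 2.1 gives $z\in3R\bar B$ with $x=\Pi_Kz$ and $0\in\mathrm{conv}\{g_i(z)-p_i\}_i$. The point $z$ lies in a retained cube $Q$, so $p$ is robust for $Q$.

On $Q$, the normal maps of $(f',K')$ are within $\varepsilon$ of $g_i-p_i$. By robustness and Lemma 2.1, $x'=\Pi_{K'}z'$ belongs to $\mathrm{Sol}(f',K')$ for some $z'\in Q$. Finally,

$$\|x'-x\|\le\|\Pi_{K'}z'-\Pi_Kz'\|+\|z'-z\|\le\varepsilon+\delta.$$

(b) Fix a rational $\gamma\in(0,\kappa/n)$, a set $X=K\cap N\bar B$ with $N$ a positive integer, and an integer $R$ admissible in (a). Apply (a) with $\varepsilon=2^{-j}$ and $\delta=2^{-j\gamma}$. The exceptional measures are summable in $j$. By the Borel–Cantelli lemma, almost every $p\in(R\bar B)^m$ is exceptional for only finitely many $j$. For such $p$, rounding $\varepsilon$ up to a power of $2$ gives (3) for $(f-p,K)$, with $r=4R$ and $c=4$. There are only countably many choices of $\gamma,N,R$, so (b) follows.

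(c) Projections are nonexpansive, so their convergence is uniform on bounded sets. By the continuity of $F$, for every $r$,

$$d_r\big((f-p,K),(F(\mu,\cdot),K(\lambda))\big)\to0\quad\text{as }(\mu,\lambda)\to(\mu_0,\lambda_0).$$

By (3), $\mathrm{dist}(x,S(\mu,\lambda))\to0$ for each $x\in S(\mu_0,\lambda_0)$. □

*Remark 2.5* Assertions (b) and (c) remain true if $R^m_+$ in (1) is replaced by a pointed polyhedral cone with nonempty interior. Its dual cone is a finite union of cones, each generated by the rows of an invertible matrix $A$. By [14, Lemma 2.1], the solution set is the union of the corresponding sets $\mathrm{Sol}(Af,K)$, where $(Af)_i=\sum_jA_{ij}f_j$. The invertible maps $p\mapsto Ap$ preserve null sets, so the theorem applies to each piece.

The next example shows that the condition $m\ge n$ is exact.

*Example 2.6* *Let $m<n$. There are continuous $f_1,\dots,f_m:R^n\to R^n$ such that $p\mapsto\mathrm{Sol}(f-p,R^n)$ fails to be lower semicontinuous at almost every $p$.*

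Put $q=n-m+1\ge2$. Let $\Gamma\subset R^q$ be compact, nowhere dense and of positive measure. Map the Cantor set continuously onto $\Gamma$. Extend this map affinely across the gaps, and by constants outside $[0,1]$, to a continuous map $g:R\to R^q$. The set $g(R)$ is compact, and it is the union of $\Gamma$ and countably many segments. By Baire's theorem it is nowhere dense.

First let all the operators equal $f^0(x)=(0,g(x_1))\in R^{m-1}\times R^q$. Then $x$ solves the tilted problem exactly when $f^0(x)\in\mathrm{conv}\{p_i\}_i$. Let $O$ be the nonempty open set of tilts whose components in $R^{m-1}$ span a simplex with $0$ in its interior; for $m=1$ this is every tilt. For $p\in O$, the set $\mathrm{conv}\{p_i\}_i$ meets $\{0\}\times R^q$ in a single point $(0,y(p))$, and $y(p+(0,w))=y(p)+w$.

By Fubini's theorem, $E=\{p\in O:y(p)\in\Gamma\}$ has positive measure. For $p\in E$ there is a solution in $\bar B$. However, there are arbitrarily small $w$ with $y(p)+w\notin g(R)$, and the tilts $p+(0,w)$ admit no solution.

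Now take a dense sequence $(p^j)$ in $(R^n)^m$, and let $e_1$ be the first unit vector. Define

$$f_i(x)=f^0(x-5je_1)+p^j_i\quad\text{for }x\in5je_1+2\bar B,\quad j=1,2,\dots,$$

and extend $f_i$ continuously to $R^n$. The argument above, applied in the $j$th ball, shows that lower semicontinuity fails at every $p\in E+p^j$. By the Lebesgue density theorem, the translates of a set of positive measure by a dense sequence cover almost all of the space. □

## 3 A convex-geometric approach

The number $\kappa$ obtained in Sect. 2 is very small. When there are more criteria, the polytopes in Lemma 2.4 usually contain large balls, and this can replace the sweeping argument. Using two independent groups of criteria then gives the best possible power.

**Theorem 3.1** *If $m\ge5n+2$, then Theorem 2.2 holds with $\kappa=1$. In particular, for every problem $(f,K)$ and almost every $p$, the problem $(f-p,K)$ is Hölder stable of every order $\gamma<1/n$.*

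*Proof* It is enough to prove Lemma 2.4 with $\kappa=1$. Regard $p_1,\dots,p_m$ as independent and uniformly distributed in $\frac14\bar B$. In view of (4), fix $I$ with $n$ elements and put $A=\{p_I:\rho_I(p)\le\varepsilon\}$.

Choose disjoint index sets $J_1,J_2$ outside $I$, each with $2n+1$ elements. For $a=1,2$, let $q_a(p_I)$ be the probability, given $p_I$, that $(p_I,p_{J_a})$ is nonrobust for the subfamily indexed by $I\cup J_a$. By (R1) and independence,

$$\mathbb P(p_I\in A,\ p\text{ nonrobust})\le\int_Aq_1q_2\,d\mathbb P\le\frac12\int_A(q_1^2+q_2^2)\,d\mathbb P. \tag{14}$$

Fix $a$, write $J=J_a$ and $q=q_a$, and work only with the indices in $I\cup J$. For $0<\theta\le1$, let $G_\theta$ be the set of nonrobust tilts such that, for some $z$, the polytope $\mathrm{conv}\{g_i(z)-p_i\}_i$ meets $\varepsilon\bar B$ and contains a ball of radius $\theta$. We claim that

$$\mathbb P(G_\theta)\le C\varepsilon\theta^{-n-1}. \tag{15}$$

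We may assume $4\varepsilon<\theta$. Fix a $\theta/2$-net of $\bar B$ consisting of at most $C\theta^{-n}$ nonzero vectors. Suppose that the polytope contains $r_0\in\varepsilon\bar B$ and $y+\theta\bar B$, and choose $v$ in the net within $\theta/2$ of $y$. For $4\varepsilon/\theta\le\sigma\le1$, the polytope contains

$$(1-\sigma)r_0+\sigma y+\sigma\theta\bar B\supseteq\sigma v+\varepsilon\bar B.$$

By (R2), $p+\sigma v$ is robust for all these $\sigma$.

Consider the nonrobust tilts that have this last property for a fixed $v$. On a line $\sigma\mapsto p+\sigma v$, they meet each parameter interval of length $1$ in a set of diameter at most $4\varepsilon/\theta$. Their probability is therefore at most $C\varepsilon/\theta$. Summing over $v$ proves (15).

Next fix $p_I\in A$. Choose $z$ and $r_0\in\mathrm{conv}\{g_i(z)-p_i:i\in I\}$ with $\|r_0\|\le\varepsilon$, independently of $p_J$. Suppose that the polytope for $I\cup J$ at $z$ contains no ball of radius $\theta$. By John's ellipsoid theorem, its width in some direction is at most $2n\theta$. Then some $w$ in a fixed $\theta$-net of the unit sphere satisfies

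$$|\langle w,g_j(z)-p_j-r_0\rangle|\le(2n+1)\theta\quad\text{for all }j\in J.$$

The net can be taken with at most $C\theta^{1-n}$ points, and $J$ has $2n+1$ elements. So this event has conditional probability at most $C_2\theta^{n+2}$, where $C_2=C_2(n)\ge1$.

Given $u\in(0,1]$, choose $\theta$ with $C_2\theta^{n+2}=u/2$. If $p_I\in A$ and $q(p_I)\ge u$, then the conditional probability of $G_\theta$ is at least $u/2$. By (15),

$$u\,\mathbb P(p_I\in A,\ q\ge u)\le2\,\mathbb P(G_\theta)\le C\varepsilon\,u^{-(n+1)/(n+2)}.$$

Integrating over $u\in(0,1]$ gives $\int_Aq^2\,d\mathbb P\le C\varepsilon$. Insert this in (14) and sum over $I$ to obtain $|E_\varepsilon|\le C\varepsilon$. □

The threshold $1/n$ cannot be raised, however many criteria there are. The example uses a function of the kind introduced by Whitney [13].

*Example 3.2* *Let $m\ge n$. There are a problem $(f,R^n)$ and a set of tilts $p$ of positive measure for which $(f-p,R^n)$ is not Hölder stable of any order $\gamma>1/n$.*

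Construct a Cantor set $\Gamma\subset[0,1]$ by removing, at stage $k\ge1$, the open middle part of relative length $(k+1)^{-2}$ from each remaining interval. The gaps created at stage $k$ have length at least $2^{-k}(k+1)^{-2}$. A point $x\in\Gamma^n$ is coded by digits $b_k\in\{0,\dots,2^n-1\}$, which record its $n$ left or right choices at stage $k$. Put $g(x)=\sum_kb_k2^{-nk}$, so that $g(\Gamma^n)=[0,1]$.

If the codes of $x$ and $x'$ first differ at stage $k$, then $|g(x)-g(x')|\le2^{-n(k-1)}$ and $\|x-x'\|\ge2^{-k}(k+1)^{-2}$. Hence for each $s\in(0,n)$ there is $c_s$ with

$$|g(x')-g(x)|\le c_s\|x'-x\|^s. \tag{16}$$

Extend $g$ continuously to $R^n$ by Whitney's extension operator of order zero [12, Chap. VI]. Then $g(x')$ is a convex combination of values of $g$ at points of $\Gamma^n$ within $C\,\mathrm{dist}(x',\Gamma^n)$ of $x'$. So (16), with a larger $c_s$, holds for all $x\in\Gamma^n$ and $x'\in R^n$.

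Let $f_i(x)=g(x)e_n$ for all $i$, where $e_n$ is the last unit vector. Since $m\ge n$, there is a nonempty open set of tilts, invariant under common shifts along $e_n$, for which $\mathrm{conv}\{p_i\}_i$ meets the last coordinate axis. Let $y(p)e_n$ be the highest point of this intersection. By Fubini's theorem, $y(p)\in[0,1]$ on a set of positive measure.

For such $p$, choose $x\in\Gamma^n$ with $g(x)=y(p)$. This point is a solution. Every solution $x'$ for the tilt $p-\varepsilon e_n$ has $g(x')\le y(p)-\varepsilon$. By (16), $\|x'-x\|\ge(\varepsilon/c_s)^{1/s}$. Taking $1/\gamma<s<n$ shows that (3) fails. □

For $n\le m\le5n+1$, the supremum of the exponents valid for all problems thus lies between $\kappa/n$ and $1/n$. We do not determine it.

We finish by expressing (3) in terms of the parameters, as in the strongly monotone theory of [8, 15].

**Proposition 3.3** *Let $m\ge n$ and $0<\gamma<\kappa/n$, with $\kappa$ as in Theorem 2.2, or with $\kappa=1$ if $m\ge5n+2$. Let $\alpha>0$ and $0<a\le1$. Suppose that near $(\mu_0,\lambda_0)$:*

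(i) *the Hausdorff distance between $K(\lambda)$ and $K(\lambda_0)$ is $O(d(\lambda,\lambda_0)^\alpha)$;*

(ii) *$\|F_i(\mu,x')-F_i(\mu_0,x)\|=O\big((d(\mu,\mu_0)+\|x'-x\|)^a\big)$ for all $i$, uniformly for $x,x'$ in each bounded set.*

*Put $S_p(\mu,\lambda)=\mathrm{Sol}(F(\mu,\cdot)-p,K(\lambda))$. For almost every $p$ and every bounded set $X$ there is $c>0$ such that, for $(\mu,\lambda)$ near $(\mu_0,\lambda_0)$,*

$$S_p(\mu_0,\lambda_0)\cap X\subseteq S_p(\mu,\lambda)+c\big(d(\mu,\mu_0)+d(\lambda,\lambda_0)^{\alpha/2}\big)^{a\gamma}\bar B.$$

*Proof* Let $h$ be the Hausdorff distance in (i), and put $x=\Pi_{K(\lambda_0)}z$ and $x'=\Pi_{K(\lambda)}z$. The variational characterization of projections gives

$$\langle z-x,x'-x\rangle\le h\|z-x\|,\qquad\langle z-x',x-x'\rangle\le h\|z-x'\|.$$

Adding these and using $\|z-x'\|\le\|z-x\|+h$, we get $\|x'-x\|^2\le h(2\|z-x\|+h)$. Thus $\|x'-x\|=O(d(\lambda,\lambda_0)^{\alpha/2})$, uniformly for bounded $z$. By (ii), for each $r$ the distance $d_r$ between the two problems is $O\big((d(\mu,\mu_0)+d(\lambda,\lambda_0)^{\alpha/2})^a\big)$. The conclusion follows from Theorem 2.2(b), or from Theorem 3.1. □
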